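\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\DeclareMathOperator{\supp}{supp}

\title[An inverse uncertainty principle for Walsh matrices]{An inverse uncertainty principle for Walsh matrices and sparse reconstruction beyond the uniqueness bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nonzero function on $\mathbb F_2^n$ and its Walsh transform have supports whose sizes multiply to at least $m=2^n$. Equality holds only for multiples of combs, that is, of characters restricted to cosets. We prove that if the product is at most $Km$, with $K\ge2$, then the function is exactly a linear combination of at most $\exp(K^C)$ combs of a common size. We apply the method to the dictionary of spikes and Walsh functions. For every fixed $K$, we give a deterministic polynomial-time algorithm that finds all sparsest exact representations of a real signal, provided that they have at most $K\sqrt m$ terms. Under the exponential time hypothesis, the degree of the polynomial must grow at least linearly with $K$.
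\end{abstract}

\maketitle

\section{Introduction and Motivation}

Au-Yeung \cite{AY} motivates his study of multiple Walsh matrices with a basic question. When several orthonormal bases are joined into one dictionary, how can the sparsest representation of a signal be found? He goes on to show that Walsh blocks scrambled by random diagonal matrices give a restricted isometry. We return to the question itself, for two bases and without randomness.

Let $G=\mathbb F_2^n$ and $m=2^n$, and put
\[
H(x,\xi)=m^{-1/2}(-1)^{x\cdot\xi},\qquad A=[\,I\mid H\,].
\]
The Walsh matrix $H$ is symmetric and orthogonal. The columns of $A$ are called atoms, and a representation of $y$ is a vector $x$ with $Ax=y$. The kernel of $A$ consists of the pairs $(f,-Hf)$, so uniqueness is governed by the uncertainty principle of Donoho and Stark \cite{DS}:
\begin{equation}\label{eq:UP}
|\supp f|\cdot|\supp Hf|\ge m\qquad(f\ne0).
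\end{equation}
It implies that a representation with fewer than $\sqrt m$ terms is the unique sparsest one. The following functions show that this bound is sharp.

\begin{defn}
A \emph{comb} is a function $x\mapsto(-1)^{x\cdot\xi}\,1_{a+V}(x)$, where $V$ is a subspace of $G$ and $a,\xi\in G$. Its \emph{size} is $|V|$. Its Walsh transform is supported on $\xi+V^\perp$.
\end{defn}

Beyond $\sqrt m$ terms, the worst-case theory says little. Two questions arise. Which functions come within a constant factor of equality in \eqref{eq:UP}? Can a sparsest representation still be found efficiently once such functions make it ambiguous? We answer both.

The second question cannot be settled by listing all irredundant representations. If $n$ is even, each subspace $V$ of size $\sqrt m$ gives a representation
\[
\delta_0=H1_{V^\perp}-1_{V\setminus\{0\}}
\]
of a single spike by $2\sqrt m-1$ linearly independent atoms. There are at least $m^{n/4}$ such subspaces. A polynomial-time algorithm has to ignore nearly all of them.

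\subsection{Application}
Suppose that two sensors feed one receiver, each through a Walsh transform and a sign scrambler. This is the block model of \cite{AY} with two full blocks. Let $n$ be even and write $x=(x',x'')$ in two halves. Take the scramblers to be $I$ and $D=\operatorname{diag}((-1)^{x'\cdot x''})$. Summing over $x$ gives $HDH=DH\Pi D$, where $\Pi$ is the permutation exchanging the two halves. Hence
\[
DH\,[\,H\mid DH\,]=[\,D\mid H\Pi D\,],
\]
which is $A$ up to the signs and order of its columns. Our algorithm therefore finds every sparsest explanation of the noiseless received signal, up to any fixed multiple of the sparsity at which uniqueness can fail.

\subsection{Notation}
The atoms are indexed by $\Omega$, the disjoint union of a time copy and a frequency copy of $G$. Vectors are real unless stated otherwise, and $\|\cdot\|$ is the Euclidean or operator norm. We write
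\[
E=A^*A-I=\begin{bmatrix}0&H\\H&0\end{bmatrix},
\]
and $E_{P,Q}$ is the submatrix with rows in $P$ and columns in $Q$. The constants $C,C_0,C_1,\dots$ are absolute.

Fix a power of two $R\le m$. Give each time index the weight $1/R$ and each frequency index the weight $R/m$, and let $w(P)$ be the total weight of $P\subseteq\Omega$. A \emph{direction} is a subspace $V$ of size $R$. A \emph{$V$-line} is a coset of $V$ in the time copy, or a coset of $V^\perp$ in the frequency copy. The $V$-lines partition $\Omega$, and each has weight $1$. A \emph{line} is a $V$-line for some direction $V$.

The formula $d(V,V')=\log_2(R/|V\cap V'|)$ defines a metric on directions. A $V$-line and a $V'$-line intersect in weight $0$ or $2^{-d(V,V')}$. Thus a $V'$-line meets exactly $2^{d(V,V')}$ of the $V$-lines.

\subsection{Main results}
The first theorem describes the near-extremal functions for \eqref{eq:UP}.

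\begin{thm}\label{thm:inverse}
Let $K\ge2$, and let $T,F\subseteq G$ be nonempty sets with $|T||F|\le Km$. There are at most $\exp(K^C)$ combs, all of one size $R$ with $|T|/2<R\le|T|$, whose span contains every $f\colon G\to\mathbb C$ with $\supp f\subseteq T$ and $\supp Hf\subseteq F$.
\end{thm}

The decomposition has no error term, and the number of combs does not depend on $m$. Conversely, a combination $f$ of $J$ combs of one size satisfies $|\supp f||\supp Hf|\le J^2m$. So the theorem characterizes the functions for which \eqref{eq:UP} is tight up to a constant factor.

\begin{thm}\label{thm:algorithm}
For each $K\ge2$ there is a deterministic algorithm with the following property. Given $y\in\mathbb R^m$, it decides whether $y$ has a representation with at most $K\sqrt m$ terms, and if so it lists all sparsest representations of $y$. It uses at most $m^{\exp(K^C)}$ arithmetic operations, comparisons and square roots. For rational $y$, its running time is polynomial in the length of the input.
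\end{thm}

In particular, there are only polynomially many sparsest representations in this range. Nothing is assumed about the positions, signs or dynamic range of the coefficients.

The exponent has to depend on $K$. Recall that the exponential time hypothesis (ETH) asserts that 3-SAT on $N$ variables cannot be solved in time $O(2^{\beta N})$ for some $\beta>0$.

\begin{thm}\label{thm:lower}
Assume ETH. There is $c>0$ such that the following holds for every integer $K\ge4$. No algorithm decides, for $y\in\mathbb Z^m$ and $s\le K\sqrt m$, whether $y$ has a representation with at most $s$ terms in time $O(L^{cK})$, where $L$ is the length of the input.
\end{thm}

Our results concern two bases and exact data, and the algorithm is not a practical one. We do not know whether $\exp(K^C)$ can be replaced by a power of $K$, or whether Theorem \ref{thm:algorithm} extends to three or more Walsh blocks.

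\subsection{Related Work}
The equality case of \eqref{eq:UP} is due to Donoho and Stark \cite{DS} for cyclic groups. For all finite abelian groups, see \cite{MOP}. Tao \cite{Tao} and Meshulam \cite{Mesh} sharpened the inequality, and Bandeira, Lewis and Mixon \cite{BLM} studied near-equality for a numerical version of sparsity.

The closest analogue of Theorem \ref{thm:inverse} that we know is the theorem of Green and Sanders \cite{GS}, improved in \cite{San}. It writes a Boolean function of bounded spectral norm as a signed sum of boundedly many indicators of subspaces. That argument obtains exactness from the integrality of the values. Here the values are arbitrary, and exactness comes from a spectral gap. As in their work, the subspaces are supplied by a theorem of Freiman type. We use the polynomial bound of Gowers, Green, Manners and Tao \cite{GGMT}.

On the algorithmic side, Donoho and Huo \cite{DH} showed that $\ell_1$ minimization succeeds below $\frac12\sqrt m$ terms. Elad and Bruckstein \cite{EB} raised this to $(\sqrt2-\frac12)\sqrt m$, and Feuer and Nemirovski \cite{FN} proved that their condition is sharp. Much larger sparsity is allowed when the support is random \cite{CR,Tropp08}.

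For spikes and the \emph{cyclic} Fourier basis, Dragotti and Lu \cite{DL} list all representations with fewer than $\sqrt{2m}$ terms in polynomial time. They apply Prony's method to consecutive samples, which is not available for Walsh functions. Abo Khamis, Gilbert, Ngo and Rudra \cite{AGNR} bounded list sizes beyond uniqueness and asked for polynomial-time listing algorithms. We know of no earlier polynomial-time algorithm for $[\,I\mid H\,]$ that handles all signals beyond $\sqrt m$ terms. The hardness results of \cite{Nat,Civ} treat the dictionary as part of the input, whereas it is fixed in Theorem \ref{thm:lower}.

Our algorithm borrows orthogonal matching pursuit (see \cite{Tropp04}) and Maurey's sampling argument \cite{Pis}. The lower bound passes through $p$-SUM, as in P\u{a}tra\c{s}cu and Williams \cite{PW}.

\section{Mathematical tools}

We need one result from additive combinatorics. It combines the Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} with the polynomial Freiman--Ruzsa theorem \cite{GGMT}. Let $\mathcal E(T)$ be the number of quadruples in $T^4$ with sum zero.

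\begin{thm}\label{thm:PFR}
Let $M\ge2$, and let $T\subseteq G$ be nonempty with $\mathcal E(T)\ge|T|^3/M$. Then some coset of a subspace of size at most $|T|$ contains at least $M^{-C_0}|T|$ points of $T$.
\end{thm}

Fix a direction $V$. For each time $V$-line $a$ and frequency $V$-line $b$, there is a normalized comb $\phi_{ab}$, unique up to sign, that is supported on $a$ and has its transform supported on $b$. These $m$ functions form an orthonormal basis. We have $|\phi_{ab}|=R^{-1/2}$ on $a$ and $|H\phi_{ab}|=(R/m)^{1/2}$ on $b$. If $X$ is a union of $V$-lines, put
\[
\Sigma(X)=\operatorname{span}\{(\phi_{ab},-H\phi_{ab}) : a,b\subseteq X\}.
\]
The vectors in $\Sigma(X)$ are supported on $X$ and lie in the kernel of $A$.

\begin{lem}\label{lem:basic}
Let $P,Q\subseteq\Omega$, and let $X$ be a union of $\ell$ of the $V$-lines.
\begin{enumerate}
\item[(a)] $\|E_{P,Q}\|^2\le w(P)w(Q)$.
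\item[(b)] If $Q$ has weight at most $\eta$ in every $V$-line, then $\|E_{X,Q}\|^2\le\ell\eta$.
\item[(c)] If $z$ is supported on $X$ and orthogonal to $\Sigma(X)$, then $\langle z,Ez\rangle\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $E_{P,Q}$ is a direct sum of two submatrices of $H$. Bounding each by its Frobenius norm gives (a).

For (b), let $u$ be supported on the time part of $X$. Write $u=\sum_bu_b$, where $u_b=\sum_{a\subseteq X}\alpha_{ab}\phi_{ab}$. On the line $b$ we have $Hu=Hu_b$, and Cauchy--Schwarz gives $|Hu_b|^2\le\ell(R/m)\|u_b\|^2$. Summing over $Q\cap b$ and then over $b$ gives $\ell\eta\|u\|^2$. The other block is treated in the same way, with time and frequency exchanged.

For (c), write $z=(u,v)$ with $u=\sum\alpha_{ab}\phi_{ab}$ and $Hv=\sum\beta_{ab}\phi_{ab}$. Then $\alpha_{ab}=0$ unless $a\subseteq X$, and $\beta_{ab}=0$ unless $b\subseteq X$. Orthogonality to $\Sigma(X)$ says that $\alpha_{ab}=\beta_{ab}$ when $a,b\subseteq X$. Hence
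\[
\langle z,Ez\rangle=2\langle u,Hv\rangle=2\sum_{a,b\subseteq X}\alpha_{ab}^2\ge0.\qedhere
\]
\end{proof}

The next lemma says that a set which is thin in every line indexes nearly orthogonal atoms.

\begin{lem}\label{lem:thin}
Let $K\ge2$ and $w(P)\le K$. If $P$ has weight at most $K^{-C_1}$ in every line, then $\|E_{P,P}\|\le1/4$.
\end{lem}

\begin{proof}
Let $T$ and $F$ be the time and frequency parts of $P$. Suppose that $\sigma=\|E_{P,P}\|=\|H_{F,T}\|>1/4$. Choose unit vectors $f$ on $T$ and $g$ on $F$ with $Hf=\sigma g$ on $F$ and $Hg=\sigma f$ on $T$. Then
\[
\|f\|_\infty\le4(|F|/m)^{1/2}\le4(K/R)^{1/2},
\]
and so $|T|\ge R/(16K)$. By Cauchy--Schwarz and orthogonality of characters,
\[
4^{-4}\le|F|\sum_\xi(Hf)(\xi)^4\le\frac{|F|}{m}\,\|f\|_\infty^4\,\mathcal E(T)\le4^4(K/R)^3\,\mathcal E(T).
\]
Since $|T|\le KR$ and $K\ge2$, we get $\mathcal E(T)\ge K^{-22}|T|^3$.

Theorem \ref{thm:PFR} gives a coset of size at most $KR$ that contains at least $K^{-22C_0-5}R$ points of $T$. This coset either lies in one line or splits into at most $K$ lines. So $P$ has weight at least $K^{-22C_0-6}$ in some line. Taking $C_1=22C_0+7$ gives a contradiction.
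\end{proof}

A line in which a given set is dense can be found quickly, although there are superpolynomially many lines.

\begin{lem}\label{lem:find}
Let $M\ge2$ and $w(P)\le M$. In time $m^{O(M)}$ one can compute a list of directions that contains every $V$ for which $P$ has weight at least $1/M$ in some $V$-line.
\end{lem}

\begin{proof}
Let $\Lambda$ be such a line. It is a coset of $Y=V$ or of $Y=V^\perp$. Keep only the part of $P$ in the same copy of $G$, so that $|P|\le M|Y|$ and $|P\cap\Lambda|\ge|Y|/M$.

Let $p=\lceil3M\rceil$, and choose $a_1,\dots,a_p\in Y$ independently and uniformly. A given point of $\Lambda$ lies outside $P_1=\bigcup_u(P+a_u)$ with probability at most $e^{-3}<1/20$. Fix a choice with $|\Lambda\setminus P_1|\le|Y|/20$.

Next let $q=\lceil\log_2(20pM)\rceil$, and choose $\xi_1,\dots,\xi_q\in Y^\perp$ independently and uniformly. Each form $x\mapsto\xi_u\cdot x$ has a constant value $c_u$ on $\Lambda$. Let
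\[
P_2=\{x\in P_1:\xi_u\cdot x=c_u\text{ for all }u\}.
\]
A point of $P_1\setminus\Lambda$ belongs to $P_2$ with probability $2^{-q}$, and $|P_1|\le pM|Y|$. So for some choice, $P_2$ and $\Lambda$ differ in at most $|Y|/10$ points.

For this choice, $|P_2\cap(P_2+a)|$ is at least $0.8|Y|$ when $a\in Y$, and at most $0.2|Y|$ when $a\notin Y$. This determines $Y$, and hence $V$. It suffices to try both copies of $G$ and all values of $a_u,\xi_u\in G$ and $c_u\in\mathbb F_2$, keeping the outputs that are directions.
\end{proof}

\section{Proof of the inverse uncertainty principle (Theorem \ref{thm:inverse})}

The atoms in a set of bounded weight can be very badly conditioned. We show that after a bounded number of lines are added, the only remaining degeneracies are exact, and they come from combs.

\begin{prop}\label{prop:gap}
Let $K\ge2$ and $B_0=\exp(K^{C_2})$, and let $S\subseteq\Omega$ have $w(S)\le K$. There are distinct directions $V_1,\dots,V_k$ and sets $X_i$, each a union of $\ell_i$ of the $V_i$-lines, with $\sum_i\ell_i\le B_0$, such that
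\[
\overline S=S\cup\bigcup_iX_i,\qquad\Sigma=\sum_i\Sigma(X_i)
\]
have the following properties.
\begin{enumerate}
\item[(i)] For each $i$, the set $X_i\cap\bigcup_{j\ne i}X_j$ has weight at most $1/4$.
\item[(ii)] Let $w(U)\le1/B_0$. If $z$ is supported on $\overline S\cup U$ and orthogonal to $\Sigma$, then $\|Az\|^2\ge\frac12\|z\|^2$. Consequently, every kernel vector supported on $\overline S\cup U$ belongs to $\Sigma$.
\end{enumerate}
\end{prop}

\begin{proof}
Set
\[
\gamma=\tfrac12K^{-C_1},\qquad k_0=\lceil K/\gamma\rceil,\qquad\epsilon=(40k_0^2)^{-2},\qquad J=\lceil2K/\epsilon\rceil.
\]
The numbers $k_0$ and $J$ are bounded by powers of $K$, and $2^{-J}\le\gamma/k_0$.

\smallskip
\emph{Step 1: removing dense lines.} Starting from $S$, remove any line in which the remaining set has weight at least $\gamma$, and repeat. At most $k_0$ lines are removed. The set $S_0$ that remains has weight less than $\gamma$ in every line.

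\smallskip
\emph{Step 2: separating the directions.} List the directions of the removed lines, and give each the radius $D_i=0$. Suppose that two entries of the list satisfy
\[
d(V_i,V_j)<D_i+D_j+4J,\qquad D_j\le D_i.
\]
Then delete $V_j$ and replace $D_i$ by $D_i+2D_j+4J$. Repeat as long as possible. By the triangle inequality, the direction of each removed line stays within distance $D_i$ of some surviving $V_i$.

To bound the radii, put $\rho_i=D_i+2J$. A deletion replaces the pair $\rho_i,\rho_j$ by $\rho_i+2\rho_j$. Since $\rho_j\le\rho_i$, we have $\sqrt{\rho_i+2\rho_j}\le\sqrt{\rho_i}+\sqrt{\rho_j}$, so $\sum_i\sqrt{\rho_i}$ never increases. The surviving directions $V_1,\dots,V_k$, with $k\le k_0$, therefore satisfy
\begin{equation}\label{eq:sep}
D_i+2J\le2Jk_0^2,\qquad d(V_i,V_j)\ge D_i+D_j+4J\quad(i\ne j).
\end{equation}

\smallskip
\emph{Step 3: choosing the lines.} Let $n_i(t)$ be the number of $V_i$-lines in which $S$ has weight at least $2^{-t}$. The $V_i$-lines partition $\Omega$, so
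\[
\sum_{t\ge0}2^{-t}n_i(t)\le2w(S)\le2K.
\]
Hence there is an integer $t_i\in[D_i+J,D_i+2J)$ with $2^{-t_i}n_i(t_i)\le\epsilon$. Let $X_i$ be the union of these $\ell_i=n_i(t_i)$ lines. Then $\ell_i\le\epsilon\,2^{D_i+2J}$. By \eqref{eq:sep}, we can choose $C_2$ so that
\begin{equation}\label{eq:size}
K+1+\sum_i\ell_i\le B_0/256.
\end{equation}

The set $S'=S\setminus\bigcup_iX_i$ has weight less than $2^{-t_i}$ in every $V_i$-line. For $j\ne i$, the set $X_j$ has weight at most $\ell_j2^{-d(V_i,V_j)}$ in every $V_i$-line. Also $\ell_i\ell_j2^{-d(V_i,V_j)}\le\epsilon$ by \eqref{eq:sep}. Lemma \ref{lem:basic}(b) now gives
\begin{equation}\label{eq:cross}
\|E_{X_i,S'}\|\le\sqrt\epsilon,\qquad\|E_{X_i,X_j}\|\le\sqrt\epsilon\quad(i\ne j).
\end{equation}
The same count gives $w(X_i\cap X_j)\le\epsilon$, which proves (i).

Each line removed in Step 1 meets at most $2^{D_i}$ of the $V_i$-lines, for some $i$. So it contains weight at most $2^{D_i-t_i}\le\gamma/k_0$ of $S'$. It follows that $w(S'\setminus S_0)\le\gamma$, and thus $S'$ has weight at most $2\gamma$ in every line. By Lemma \ref{lem:thin},
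\begin{equation}\label{eq:rest}
\|E_{S',S'}\|\le1/4.
\end{equation}

\smallskip
\emph{Step 4: the spectral gap.} Let $P$, $P'$, $P_i$ and $Q_i$ be the coordinate projections onto $\overline S$, $S'$, $X_i$ and $X_i\setminus\bigcup_{j<i}X_j$, respectively. Then $P=P'+\sum_iQ_i$, so
\begin{align*}
PEP-\sum_iP_iEP_i={}&P'EP'+\sum_i(P'EQ_i+Q_iEP')\\
&+\sum_{i\ne j}Q_iEQ_j-\sum_i(P_iEP_i-Q_iEQ_i).
\end{align*}
The projection $P_i-Q_i$ is supported on $\bigcup_{j\ne i}X_j$. By \eqref{eq:cross}, the operator
\[
P_iEP_i-Q_iEQ_i=P_iE(P_i-Q_i)+(P_i-Q_i)EQ_i
\]
has norm at most $2k_0\sqrt\epsilon$. Using \eqref{eq:cross} and \eqref{eq:rest} for the other terms, we obtain
\[
\Big\|PEP-\sum_iP_iEP_i\Big\|\le\frac14+5k_0^2\sqrt\epsilon=\frac38.
\]
Enlarging $\overline S$ to $\overline S\cup U$ changes $PEP$ by an operator of norm at most $2\|E_{U,\overline S\cup U}\|$. This is at most $1/8$, by Lemma \ref{lem:basic}(a) and \eqref{eq:size}.

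Now let $z$ be as in (ii). Each $P_iz$ is orthogonal to $\Sigma(X_i)$, so $\langle z,P_iEP_iz\rangle\ge0$ by Lemma \ref{lem:basic}(c). Therefore
\[
\|Az\|^2=\|z\|^2+\langle z,Ez\rangle\ge\tfrac12\|z\|^2.
\]
For the last assertion, apply this inequality to a kernel vector minus its orthogonal projection onto $\Sigma$.
\end{proof}

To prove Theorem \ref{thm:inverse}, let $R$ be the power of two with $|T|/2<R\le|T|$. Let $S$ consist of $T$ in the time copy and $F$ in the frequency copy. Then $w(S)\le2+K\le2K$, and we apply Proposition \ref{prop:gap} with $2K$ in place of $K$.

If $f$ is real, with $\supp f\subseteq T$ and $\supp Hf\subseteq F$, then $(f,-Hf)$ is a kernel vector supported on $S$. It therefore belongs to $\Sigma$. So $f$ lies in the span of the at most $\sum_i\ell_i^2\le B_0^2$ combs that define $\Sigma$. For complex $f$, treat the real and imaginary parts separately. \qed

\section{Proof of polynomial-time reconstruction (Theorem \ref{thm:algorithm})}

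Take $R=2^{\lfloor n/2\rfloor}$, so that
\[
\frac{|P|}{2\sqrt m}\le w(P)\le\frac{2|P|}{\sqrt m}\qquad(P\subseteq\Omega).
\]
Fix a sparsest representation $x$ of $y$, and suppose that its support $S$ has at most $K\sqrt m$ elements. Apply Proposition \ref{prop:gap} to $S$, with $2K$ in place of $K$, and put $B=\lceil4K+2B_0+1\rceil$. Then $\sum_i\ell_i\le B$ and $|\overline S|\le(B-1)\sqrt m$. Property (ii) holds whenever $|U|\le\sqrt m/B$.

The algorithm knows $B$, which depends only on $K$. It does not know $S$ or the sets $X_i$. It first finds some element of $x+\Sigma$, and then corrects that element to $x$. Both stages involve choices. We show that suitable choices exist, and the algorithm tries them all.

\subsection*{Finding an element of $x+\Sigma$}
We grow a set $\Gamma\subseteq\Omega$, initially empty, and maintain the condition
\begin{equation}\label{eq:inv}
|\Gamma\setminus\overline S|\le\sqrt m/B.
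\end{equation}
Let $r$ be the component of $y$ orthogonal to the atoms in $\Gamma$. If $r=0$, stop. Otherwise compute
\[
g=A^*r,\qquad\theta=m^{-1/4}\|r\|.
\]
The vector $g$ vanishes on $\Gamma$. Since $AA^*=2I$, we have $\|g\|^2=2\sqrt m\,\theta^2$.

For the analysis, write $r=Ae$ with $e$ supported on $\overline S\cup\Gamma$ and orthogonal to $\Sigma$. Property (ii) gives $\|e\|\le\sqrt2\,\|r\|$, and $e$ has at most $B\sqrt m$ nonzero entries. The entries of $E$ have modulus at most $m^{-1/2}$. Hence
\begin{equation}\label{eq:e}
g=e+Ee,\qquad\|e\|_1\le B\sqrt m\,\theta,\qquad\|Ee\|_\infty\le B\theta.
\end{equation}
There are two kinds of step.

\smallskip
\emph{Greedy step.} If $|g_j|>B\theta$ for some $j$, add the first such $j$ to $\Gamma$. By \eqref{eq:e} we have $e_j\ne0$. Since $j$ was not in $\Gamma$, it belongs to $\overline S$.

\smallskip
\emph{Sampling step.} Otherwise $|g_j|\le B\theta$ and $|e_j|\le2B\theta$ for all $j$. We have
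\[
\sum_{j\in\overline S\setminus\Gamma}e_jg_j=\langle Ae,r\rangle=\sqrt m\,\theta^2.
\]
The terms smaller than $\theta^2/(2B)$ contribute at most half of this sum, and no term exceeds $2B^2\theta^2$. So at least $\sqrt m/(4B^2)$ indices $j\in\overline S\setminus\Gamma$ have $e_jg_j\ge\theta^2/(2B)$. Call these indices \emph{good}. With $\alpha=\theta/(4B^2)$, each good index satisfies
\[
|g_j|\ge\alpha,\qquad|e_j|\ge2\alpha.
\]
Let $W=\{j:|g_j|\ge\alpha\}$. This set is known to the algorithm, and $|W|\le32B^4\sqrt m$.

Let $\zeta$ be the random vector that equals $\operatorname{sign}(e_j)\delta_j$ with probability $|e_j|/(B\sqrt m\,\theta)$, and equals zero with the remaining probability. Take $q=2^{12}B^{14}$ independent copies of $\zeta$, and put
\[
e'=\frac{B\sqrt m\,\theta}{q}\,(\zeta_1+\dots+\zeta_q).
\]
Then $(Ee')_j$ has mean $(Ee)_j$ and variance at most $B^2\theta^2/q$. Call $j\in W$ \emph{bad} if $|(Ee-Ee')_j|\ge\alpha$. By Chebyshev's inequality, this has probability at most $16B^6/q$. So some choice of $\zeta_1,\dots,\zeta_q$ leaves at most $\sqrt m/(8B^4)$ bad indices.

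With this choice, add to $\Gamma$ every $j\in W$ such that
\[
|g_j-(Ee')_j|\ge\alpha.
\]
Note that $g-Ee'=e+(Ee-Ee')$. Every good index that is not bad is therefore added. An index of $W$ outside $\overline S$ has $e_j=0$, so it is added only if it is bad. Thus the step adds at least $\sqrt m/(8B^2)$ elements of $\overline S$, and at most $\sqrt m/(8B^4)$ others.

\smallskip
It follows that there are at most $8B^3$ sampling steps, and that \eqref{eq:inv} is preserved. Every step adds an element of $\overline S$, so the process ends with $r=0$. Solve $Az=y$ with $z$ supported on $\Gamma$. Then $|\supp z|\le B\sqrt m$, and property (ii) gives
\begin{equation}\label{eq:z}
z=x+\sum_i\sigma_i,\qquad\sigma_i\in\Sigma(X_i).
\end{equation}

Each $\zeta_u$ has $4m+1$ possible values, so all possible runs can be tried in $m^{O(B^{17})}$ operations. A run is abandoned if a step adds nothing, if it needs more than $8B^3$ sampling steps, or if $|\Gamma|$ exceeds $B\sqrt m$.

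\subsection*{Correcting $z$ to $x$}
We claim that if $\sigma_i\ne0$, then $\supp z$ has weight at least $1/(4B)$ in some $V_i$-line. The proof uses the fact that $x$ is sparsest.

Let $N=\supp\sigma_i\subseteq X_i$. By \eqref{eq:UP}, $|N|\ge2\sqrt m$. Let $O=X_i\cap\bigcup_{j\ne i}X_j$, so that $|O|\le\sqrt m/2$ by (i). Consider the representation
\[
x+\sigma_i=z-\sum_{j\ne i}\sigma_j.
\]
It agrees with $x$ outside $N$. On $N\setminus(O\cup\supp z)$ it vanishes, while $x=-\sigma_i$ is nonzero at each of these indices. Since it cannot be sparser than $x$, at least half of $N$ lies in $O\cup\supp z$. Therefore $|X_i\cap\supp z|\ge\sqrt m/2$. This set has weight at least $1/4$, and $X_i$ consists of at most $B$ lines. The claim follows.

Apply Lemma \ref{lem:find} to $\supp z$, with $M=4B$. The resulting list contains every $V_i$ with $\sigma_i\ne0$. Now try every collection of at most $B$ lines whose directions are on the list. For each collection, group the lines by direction, and let $\Sigma'$ be the sum of the corresponding spaces $\Sigma(X)$. There are $m^{O(B^2)}$ collections, and $\dim\Sigma'\le B^2$. By \eqref{eq:z}, one of them has $x\in z+\Sigma'$.

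The atoms in $S$ are linearly independent, because $x$ is sparsest. So no nonzero element of $\Sigma'$ is supported on $S$. Hence there is a set $Z\subseteq\Omega\setminus S$ of at most $B^2$ indices such that restriction to $Z$ is injective on $\Sigma'$. Then $x$ is the only element of $z+\Sigma'$ that vanishes on $Z$. The algorithm tries every set $Z$ of at most $B^2$ indices, and records the solution whenever it exists and is unique.

Every recorded vector represents $y$. If the sparsest representations have at most $K\sqrt m$ terms, we have shown that each of them is recorded. The algorithm therefore outputs the sparsest recorded vectors when they have at most $K\sqrt m$ terms. Otherwise it reports that no such representation exists. The total number of operations is $m^{O(B^{17})}\le m^{\exp(K^C)}$.

Finally, let $y$ be rational. Each residual is computed directly from $y$ and $\Gamma$ by linear algebra over $\mathbb Q(\sqrt2)$. The comparisons involve only one further square root, namely $\theta$. The second stage is also linear algebra over $\mathbb Q(\sqrt2)$. So all numbers have polynomial length. \qed

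\section{Proof of the lower bound (Theorem \ref{thm:lower})}

Put $p=K-1$. An instance of $p$-SUM consists of nonempty sets of integers $\mathcal L_1,\dots,\mathcal L_p$, each of size at most $\nu$. It asks whether there are $\alpha_i\in\mathcal L_i$ with $\sum_i\alpha_i=0$. We reduce this problem to sparse representation.

\subsection*{The construction}
Let $q=1+\sum_i|\mathcal L_i|$. Let $R$ be the least power of two greater than $\max\{2^p\nu,\,4q(p+2)\}$, and put $m=R^2$. Choose a direction $V$ and characters $\chi_1,\dots,\chi_p$ of $V$ given by linearly independent forms. Let $X$ be the union of the time line $V$ and the $p$ frequency lines corresponding to these characters. Then
\[
\Sigma(X)=\{(f_c,-Hf_c):c\in\mathbb R^p\},\qquad f_c=1_V\sum_ic_i\chi_i.
\]

For each $i$ and each $\alpha\in\mathcal L_i$, choose a different point $v_{i,\alpha}\in V$ at which $\chi_i=-1$ and the other $\chi_j$ equal $1$. This is possible because each sign pattern occurs $R/2^p\ge\nu$ times. Let $Q$ consist of these points and $0$, so that $|Q|=q$. Define $y_0(v_{i,\alpha})=\alpha$, and let $y_0$ vanish elsewhere. We have
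\[
f_c(0)=\sum_jc_j,\qquad f_c(v_{i,\alpha})=\sum_jc_j-2c_i.
\]
For each $i$, the function $f_c$ can agree with $y_0$ at no more than one point $v_{i,\alpha}$. Hence some $f_c$ agrees with $y_0$ at $p+1$ points of $Q$ if and only if the instance has a solution. The same formulas show that $f_c$ vanishes on $Q$ only when $c=0$.

Let $|U|\le q$, and let $z$ be supported on $X\cup U$ and orthogonal to $\Sigma(X)$. Parts (a) and (c) of Lemma \ref{lem:basic} give
\[
\|Az\|^2\ge\Big(1-2\sqrt{q(p+2)/R}\Big)\|z\|^2,
\]
and the factor in brackets is positive. So every kernel vector supported on $X\cup U$ belongs to $\Sigma(X)$. In particular, the $s_0=KR-q$ atoms in $X\setminus Q$ are linearly independent. Let $\mathcal Z$ be their span, and put
\[
s=s_0+q-p-1\le K\sqrt m.
\]

We claim that $\mathcal Z$ and $y_0$ lie in the span of at most $s$ atoms if and only if the instance has a solution. Given a solution, take the corresponding $c$. The representation $(y_0-f_c,Hf_c)$ of $y_0$ uses only atoms in $X\setminus Q$ and at most $q-p-1$ atoms in $Q$. Together these are at most $s$ atoms, and their span contains $\mathcal Z$.

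Conversely, suppose that such atoms exist. Modulo $\mathcal Z$, their span has dimension at most $q-p-1$. So $y_0=Az$ with $z$ supported on $(X\setminus Q)\cup U$, where $|U|\le q-p-1$. The kernel vector $(y_0,0)-z$ equals $(f_c,-Hf_c)$ for some $c$. On $Q\setminus U$ we then have $f_c=y_0$, and this set has at least $p+1$ points. This proves the claim.

\subsection*{Passing to a single signal}
Rescale all atoms to have entries $0,\pm1$. Let $y_1,\dots,y_{s_0}$ be the atoms in $X\setminus Q$, and set
\[
M=m!\max\{1,\|y_0\|_\infty\}+2,\qquad y=\sum_{l=0}^{s_0}M^ly_l.
\]
Suppose that $y$ lies in the span of a linearly independent set $\Gamma$ of at most $s<m$ atoms. Let $A_\Gamma$ be the matrix of these atoms. Every minor of order $|\Gamma|+1$ of $[\,A_\Gamma\mid y\,]$ vanishes. Such a minor equals $\sum_lM^l\Delta_l$, where $\Delta_l$ is the same minor of $[\,A_\Gamma\mid y_l\,]$. The $\Delta_l$ are integers of modulus at most $M-2$, so they all vanish. Thus every $y_l$ lies in the span of $\Gamma$.

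Together with the claim, this shows that $y$ has a representation with at most $s$ terms if and only if the $p$-SUM instance has a solution.

\subsection*{The running time}
In positive one-in-three satisfiability, each clause is a set of at most three variables, exactly one of which must be true. By the sparsification lemma \cite{IPZ} and Schaefer's reduction \cite{Sch}, ETH implies that there is $\beta>0$ for which this problem on $N$ variables cannot be solved in time $O(2^{\beta N})$.

Split the variables into $p$ groups of nearly equal size. To each assignment of one group, attach the integer $\sum_jt_j4^j$, where $t_j$ is the number of its true variables in clause $j$. These integers form the set $\mathcal L_i$ for that group. Subtract $\sum_j4^j$ from every element of $\mathcal L_1$. No carries occur in base $4$, so the resulting $p$-SUM instance is equivalent to the formula.

Here $\nu\le2^{\lceil N/p\rceil}$, and so $m=O_K(2^{2N/p})$. The signal $y$ is computed in time polynomial in $m$, with an absolute exponent, and it has length $L=O_K(m^4)$. An algorithm running in time $O(L^{cK})$ must read its input, so we may assume that $cK\ge1$. It would then solve the formula in time $O_K(2^{C_3cN})$. This is impossible when $c<\beta/C_3$. \qed

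\end{document}
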